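# Limits of Tree-by-Tree Model Selection in Mondrian Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhan, Wang and Xia proposed letting each tree of a Mondrian forest choose its own stopping time, by minimizing training error plus a linear penalty. We determine how far this approach can be improved for least squares regression on $[0,1]^d$, $d\ge2$, with Gaussian noise and a positive Lipschitz design density. The linear penalty has a sharp threshold of order $n^{-1/d}$, below which the forest is inconsistent. Its best worst-case regret for smoothness $p\le1$ has exact order $n^{-2p/(2pd+d)}$, which is slower than minimax. More generally, if a penalty that does not depend on the responses is minimax at one smoothness in $(1,2]$, it loses a power of $n$ at every other smoothness in $[1,2]$, whatever the number of trees. This obstruction disappears if each tree extrapolates its training errors at two stopping times. With enough trees, one such rule is minimax for all $p<3/2$. For $3/2\le p\le2$ it has the best rate that any stopping times can give, up to a factor $\sqrt{\ln n}$ when $d=2$.

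**Keywords:** adaptation, lower bounds, model selection, Mondrian forests, regret function

## 1 Introduction

A random forest (Breiman, 2001) predicts by averaging randomized decision trees. A tree used alone is normally pruned according to a penalized training error. Whether trees inside a forest should be pruned has long been debated; see Zhou and Mentch (2021). Working tree by tree is convenient, but the depth that suits one tree need not suit the average.

Purely random forests, whose partitions ignore the sample, allow this question to be studied precisely. Arlot and Genuer (2014) showed that averaging such trees can reduce the order of the bias. For Mondrian forests (Lakshminarayanan et al., 2014), Mourtada et al. (2020) obtained the minimax rate $n^{-2p/(2p+d)}$ with a common stopping time tuned to the smoothness $p$. Their result covers $p\le2$ away from the boundary. On the whole cube it covers $p\le3/2$, and gives the upper bound $n^{-3/(d+3)}$ beyond that.

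Zhan et al. (2024) extended Mondrian forests to general losses and proposed a data-driven rule. Each tree minimizes its training error plus $\alpha\lambda$, where $\lambda$ is its stopping time. For least squares and $p\le1$ they state the regret bound $n^{-p/(2p+4d)}$, up to logarithms.

We ask how much is gained by improving the analysis, the penalty, and finally the criterion. We work with squared loss, Gaussian noise, a positive Lipschitz design density, $d\ge2$ and $p\le2$. This model belongs to their framework, so our lower bounds also limit any general theorem in it. There are three contributions.

- We locate the critical value of $\alpha$, including its constant, and find the exact rate of the linear penalty for $p\le1$ (Theorem 1).
- We prove a lower bound for all penalties that do not depend on the responses, with a matching construction for $p<3/2$ (Theorem 2). No such penalty is minimax at two different values of $p$ in $[1,2]$.
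- We show that the training errors of a single tree control the bias of the infinite forest. Given enough trees, this yields a tree-by-tree rule that is minimax for all $p<3/2$. We also show that no stopping times beat $n^{-3/(d+3)}$ (Theorem 5).

Earlier adaptive methods use other means. Mourtada et al. (2020) aggregate complete forests with different stopping times. Mourtada et al. (2021) aggregate the prunings of each tree and adapt to $p\le1$. Du et al. (2023) tune ensembles by extrapolating in the number of members, and Cattaneo et al. (2023) reduce bias by combining predictions at several stopping times. Our rule extrapolates only the selection criterion, and no tree uses information from another. Xu et al. (2026) compare stopping rules for a single CART tree. We know of no earlier lower bound for forests that covers arbitrary penalties.

## 2 Background and Preliminaries

### 2.1 The learning task

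We observe an i.i.d. sample $\mathcal D_n=\{(X_i,Y_i)\}_{i=1}^n$ with regression function $m(x)=\mathbf E(Y\mid X=x)$. Let $\mu$ be the law of $X$ on $[0,1]^d$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. For the risk $R(h)=\mathbf E(Y-h(X))^2$, the regret is $R(h)-R(m)=\|h-m\|^2$.

### 2.2 Mondrian partitions

The Mondrian process (Roy and Teh, 2008) starts from $[0,1]^d$ at time $0$. Each cell splits independently, at a rate equal to the sum of its side lengths. A side is chosen with probability proportional to its length and is cut at a uniform position.

Let $L_\lambda(x)$ be the leaf containing $x$ at time $\lambda$, and let $K(\lambda)$ be the number of leaves. Put $\Theta=\prod_{j=1}^d[-E_j^-,E_j^+]$, where the $E_j^\pm$ are independent standard exponential variables. Propositions 1 and 2 of Mourtada et al. (2020) state that

$$
L_\lambda(x)\overset{d}{=}(x+\Theta/\lambda)\cap[0,1]^d,\qquad \mathbf EK(\lambda)=(1+\lambda)^d. \tag{1}
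$$

## 3 Methodology

Take $B$ independent Mondrian processes, independent of the data. Let $\hat h_{b,\lambda}$ equal the mean response on each leaf of tree $b$ at time $\lambda$, and $0$ on empty leaves. Given stopping times $\hat\lambda_1,\dots,\hat\lambda_B$, the forest is

$$
\hat h_n=\frac1B\sum_{b=1}^B\hat h_{b,\hat\lambda_b}. \tag{2}
$$

Write $\hat R_b(\lambda)=n^{-1}\sum_i(Y_i-\hat h_{b,\lambda}(X_i))^2$. A *penalized rule* takes

$$
\hat\lambda_b\in\arg\min_{\lambda\ge0}\{\hat R_b(\lambda)+\mathrm{pen}_b(\lambda)\}, \tag{3}
$$

where $\mathrm{pen}_b$ has values in $\mathbb R\cup\{+\infty\}$. We require the minimum to be finite and attained measurably.

The penalty need not be monotone or continuous. It may depend on $n$, all the trees, the covariates, the noise level and the design density. It may not depend on the responses or on $m$. Section 5 of Zhan et al. (2024) uses $\mathrm{pen}_b(\lambda)=\alpha\lambda$ with $0<\alpha\le1$.

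For least squares, those authors also truncate leaf values at $\beta_n\asymp\ln n$. In our model this changes the expected regret by less than any power of $1/n$, so we omit it.

## 4 Main results

The following assumptions hold throughout.

**Assumption 1.** We have $d\ge2$, and $\mu$ has a strictly positive Lipschitz density $f$ on $[0,1]^d$.

**Assumption 2.** We have $Y=m(X)+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$.

**Definition.** Fix $C>0$. For $0<p\le1$, the class $\mathcal H^p$ consists of the functions bounded by $C$ that are $p$-Hölder with constant $C$. For $1<p\le2$, the function and its partial derivatives are bounded by $C$, and the derivatives are $(p-1)$-Hölder with constant $C$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,p,C,\sigma,f$, and on $\delta,\kappa$ where these occur. Statements hold for $n$ above a constant of the same kind. Put

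$$
\mathcal R_p=\sup_{m\in\mathcal H^p}\mathbf E\|\hat h_n-m\|^2,\qquad r_p=n^{-\frac{2p}{2p+d}}.
$$

Every estimator satisfies $\mathcal R_p\gtrsim r_p$ (Stone, 1982).

For independent standard exponential variables $E_1,\dots,E_d$, define

$$
k(t)=t^d\int_{[0,1]^d}\mathbf E\big[1-e^{-f(x)E_1\cdots E_d/t^d}\big]dx,\qquad
\gamma=\max_{t>0}\frac{k(t)}t,\qquad \alpha_c=\sigma^2\gamma\,n^{-1/d}.
$$

The maximum exists because $k$ is continuous and $0<k(t)\le\min(t^d,1)$.

**Theorem 1 (The linear penalty).** Let $\mathrm{pen}_b(\lambda)=\alpha\lambda$ with $0<\alpha\le1$, and fix $\delta\in(0,1)$. The following hold for every $B\ge1$.

1. If $\alpha\le(1-\delta)\alpha_c$, then $\mathbf E\|\hat h_n-m\|^2\gtrsim1$ for the constant function $m\equiv C$.
2. For every $\alpha$ and $0<p\le2$, we have $\mathcal R_p\gtrsim\max(\alpha,n^{-1/d})^{2p/(2p+1)}$.
3. If $\alpha\ge(1+\delta)\alpha_c$ and $0<p\le1$, then $\mathcal R_p\asymp\alpha^{2p/(2p+1)}$.

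Consequently, $\inf_{\alpha,B}\mathcal R_p\asymp n^{-2p/(2pd+d)}$ for $0<p\le1$.

**Remark.** The number $k(t)$ is the limiting number of occupied leaves per observation at time $tn^{1/d}$. A linear penalty must be strong enough to prevent overfitting at that scale, and it is then too strong at the useful scales. Thus $\alpha_c$ plays the role of a minimal penalty, a notion due to Birgé and Massart (2007).

We next allow any penalty. Put

$$
\lambda_0=n^{1/(d+3)},\qquad \mathcal G(\Lambda)=\{\Lambda,2\Lambda,4\Lambda,\dots\}\cap[0,n^{1/d}].
$$

Ties on such a grid go to the smallest minimizer. Call $p$ *admissible* if $0<p<3/2$, or if $p=3/2$ and $d\ge3$. Below, $\kappa_0$ is a sufficiently large constant depending only on $d,C,\sigma$.

**Theorem 2 (Arbitrary penalties).**

1. For every $B\ge1$ and every penalized rule, there is a deterministic $\Lambda\in[1,n^{1/d}]$, not depending on $p$, such that for all $0<p\le2$,

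$$
\mathcal R_p\gtrsim r_p+\underbrace{\Lambda^d/n}_{\text{fitted noise}}+\underbrace{\Lambda^{-2\max(p,1)}}_{\text{missed signal}}. \tag{4}
$$

2. Conversely, let $\lambda_0\le\Lambda\le n^{1/(d+2)}$, $B\ge\lambda_0$ and $\kappa\ge\kappa_0$. Take

$$
\mathrm{pen}_b(\lambda)=\kappa K_b(\lambda)/n+\kappa\Lambda^{-2}\,\mathbb I(\lambda>\Lambda) \tag{5}
$$

on $\mathcal G(\Lambda)$, and $+\infty$ elsewhere. Then the two sides of (4) have the same order for every admissible $p$.

**Remark.** For $p\ge1$, the last two terms of (4) are the usual variance and squared bias of one fixed stopping time. The reason is that refining a tree beyond $\Lambda$ gains about $\Lambda^{-2}$ in training error on any smooth sloping function. A penalty that declines this gain also declines to fit oscillations with amplitude much smaller than $1/\Lambda$.

**Corollary 3 (Failure of adaptation).** Suppose a sequence of penalized rules has $\mathcal R_{p_0}\le r_{p_0}n^{o(1)}$ for some $p_0\in(1,2]$. Then for each $p\ne p_0$ with $d/(d+2p_0-2)<p\le2$, there is $c>0$ such that $\mathcal R_p\ge n^cr_p$ for large $n$.

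## 5 Model selection by extrapolation

Let $\Pi_\lambda m$ be the $L^2(\mu)$ projection of $m$ onto the functions that are constant on the leaves at time $\lambda$. The squared biases of one tree and of the infinite forest are

$$
T(\lambda)=\mathbf E\|m-\Pi_\lambda m\|^2,\qquad F(\lambda)=\|m-\mathbf E\Pi_\lambda m\|^2.
$$

A tree's training error measures $T$, whereas the forest needs $F$. One step of Richardson extrapolation connects them. Write $q=\min(p,1)$.

**Proposition 4.** For $m\in\mathcal H^p$, $0<p\le2$ and $\lambda\ge2$,

$$
F(\lambda)-O(\lambda^{-2q-1})\ \le\ 4T(\lambda)-T(\lambda/2)\ \le\ O(\lambda^{-2p}+\lambda^{-2q-1}).
$$

This suggests the rule

$$
\hat\lambda_b=\arg\min_{\lambda\in\mathcal G(\lambda_0)}\big\{4\hat R_b(\lambda)-\hat R_b(\lambda/2)+\kappa K_b(\lambda)/n\big\}. \tag{6}
$$

It uses neither $p$ nor $f$, and it needs no validation sample. Let $\ell_n=\ln n$ if $d=2$, and $\ell_n=1$ otherwise.

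**Theorem 5 (An optimal tree-by-tree rule).**

1. If $B\ge\lambda_0$ and $\kappa\ge\kappa_0$, rule (6) has $\mathcal R_p\asymp r_p$ for every admissible $p$. For $3/2\le p\le2$ it has $\mathcal R_p\lesssim n^{-3/(d+3)}\sqrt{\ell_n}$.
2. There is a fixed function $m_*\in\bigcap_{0<p\le2}\mathcal H^p$ for which every forest (2) has expected regret $\gtrsim n^{-3/(d+3)}$. This holds for every $B$, even if the stopping times depend on the data, on all the trees and on $m_*$.

## 6 Examples

### 6.1 Uniform design in the plane

Here $k(t)/t=t\,\mathbf E[E_1/(t^2+E_1)]$, and numerically $\gamma\approx0.404$. For Lipschitz functions, the bound stated in Section 6.1 of Zhan et al. (2024) for the penalized forest is $n^{-1/10}$, up to logarithms. Theorem 1 improves it to $n^{-1/3}$ and shows that no choice of $\alpha$ or $B$ does better. Rule (6) attains $n^{-1/2}$.

### 6.2 Three dimensions

The table lists the exponent $s$ in the rate $n^{-s}$ when $d=3$ and $B\ge n^{1/6}$.

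| Rule | $p=1/2$ | $p=1$ | $p=3/2$ |
|---|---|---|---|
| Linear penalty, earlier bound | $1/26$ | $1/14$ | not covered |
| Linear penalty, best $\alpha$ | $1/6$ | $2/9$ | at most $1/4$ |
| Penalty (5), $\Lambda=n^{1/5}$ | $1/4$ | $2/5$ | $2/5$ |
| Penalty (5), $\Lambda=n^{1/6}$ | $1/4$ | $1/3$ | $1/2$ |
| Rule (6), which is minimax | $1/4$ | $2/5$ | $1/2$ |

By Corollary 3, no penalized rule attains the last row.

## 7 Conclusion

In the model studied here, the linear penalty is never minimax, and no penalty that ignores the responses adapts above Lipschitz smoothness. Trees can nevertheless be tuned separately at the optimal rate once their training errors are extrapolated. Our upper bounds concern squared loss, and the choice of $\kappa$ needs upper bounds on $C$ and $\sigma$. We leave open the extension to other losses and the need for the factor $\sqrt{\ln n}$ in the plane.

## References

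- S. Arlot and R. Genuer. Analysis of purely random forests bias. arXiv:1407.3939, 2014.
- C. Betken, T. Kaufmann, K. Meier and C. Thäle. Second-order properties for planar Mondrian tessellations. arXiv:2204.13470, 2022.
- L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138, 2007.
- L. Breiman. Random forests. *Machine Learning*, 45, 2001.
- M. D. Cattaneo, J. M. Klusowski and W. G. Underwood. Inference with Mondrian random forests. arXiv:2310.09702, 2023.
- J.-H. Du, P. Patil, K. Roeder and A. K. Kuchibhotla. Extrapolated cross-validation for randomized ensembles. arXiv:2302.13511, 2023.
- R. Lachièze-Rey. Strong mixing property for STIT tessellations. arXiv:0905.1145, 2009.
- B. Lakshminarayanan, D. M. Roy and Y. W. Teh. Mondrian forests: efficient online random forests. *NeurIPS*, 2014.
- J. Mourtada, S. Gaïffas and E. Scornet. Minimax optimal rates for Mondrian trees and forests. *Annals of Statistics*, 48, 2020.
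- J. Mourtada, S. Gaïffas and E. Scornet. AMF: aggregated Mondrian forests for online learning. *Journal of the Royal Statistical Society B*, 83, 2021.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, 1206, 1986.
- D. M. Roy and Y. W. Teh. The Mondrian process. *NeurIPS*, 2008.
- T. Schreiber and C. Thäle. Second-order theory for iteration stable tessellations. arXiv:1103.3959, 2011.
- C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.
- Z. Xu, Y. Cai and Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.
- H. Zhan, J. Wang and Y. Xia. Non-asymptotic properties of generalized Mondrian forests in statistical learning. arXiv:2406.00660, 2024.
- S. Zhou and L. Mentch. Trees, forests, chickens, and eggs: when and why to prune trees in a random forest. arXiv:2103.16700, 2021.

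## Appendix A. Proofs

We first fix notation and prove five lemmas. Draw the index $b$ uniformly, independently of everything else, and drop it from the notation. The selected tree is a Mondrian process independent of the data.

For a leaf $L$, let $N_L$ be its number of observations, $\hat c_L$ its fitted value and $\bar m_L$ the $\mu$-average of $m$ on it. Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ be the empirical norm and inner product. Let $\hat\Pi_\lambda$ average sample values within leaves, and put $e_\lambda=m-\Pi_\lambda m$. Define

$$
A_\lambda=\|e_\lambda\|^2,\qquad Z_\lambda=\|\hat h_\lambda-\Pi_\lambda m\|^2,\qquad \hat Z_\lambda=\|\hat h_\lambda-\Pi_\lambda m\|_n^2,
$$

$$
\Xi_\lambda=\|e_\lambda\|_n^2-A_\lambda+2\langle\varepsilon,e_\lambda\rangle_n,
$$

$$
a_\lambda=\|m-\hat\Pi_\lambda m\|_n^2,\qquad v_\lambda=\|\hat\Pi_\lambda\varepsilon\|_n^2,\qquad u_\lambda=2\langle\varepsilon,m-\hat\Pi_\lambda m\rangle_n.
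$$

Orthogonality gives $\|\hat h_\lambda-m\|^2=A_\lambda+Z_\lambda$ and

$$
\hat R(\lambda)-\|\varepsilon\|_n^2=A_\lambda-\hat Z_\lambda+\Xi_\lambda=a_\lambda+u_\lambda-v_\lambda. \tag{A.1}
$$

With $\phi(z)=(1-e^{-z})/z$, also put

$$
j_\lambda=\frac1n\sum_L(1-e^{-n\mu(L)})=\int\phi\big(n\mu(L_\lambda(x))\big)\,d\mu(x)\le\min\{1,K(\lambda)/n\}.
$$

Both $A_\lambda$ and $a_\lambda$ are nonincreasing in $\lambda$, while $v_\lambda$ and $j_\lambda$ are nondecreasing. For $m\in\mathcal H^p$ we have $|e_\lambda(x)|\lesssim(\operatorname{diam}L_\lambda(x))^q$. Thus (1) gives

$$
\max\{F(\lambda),\mathbf Ea_\lambda\}\le T(\lambda)\lesssim\lambda^{-2q},\qquad \mathbf Ev_\lambda\le\sigma^2(1+\lambda)^d/n. \tag{A.2}
$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O_s(n^{-s})$ for every $s$. Since $|\hat h_\lambda|\le\max_i|Y_i|$, such failures contribute negligibly to the expected errors below.

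Up to time $n^2$, the tree passes through $K(n^2)$ partitions, and $\mathbf EK(n^2)$ is polynomial in $n$. Hence a statement that holds w.o.p. for each deterministic partition, with uniform constants, holds w.o.p. simultaneously for all $\lambda\le n^2$.

**Lemma A1 (Sampling errors).** Let $|m|\le C$, and let $S$ be a deterministic set. There is $c_0=c_0(C,\sigma)$ such that, w.o.p., the following hold for all $\lambda\le n^2$.

- (a) $Z_\lambda+\hat Z_\lambda\le c_0j_\lambda+n^{-4/5}$.
- (b) $|\Xi_\lambda|+|v_\lambda-\sigma^2j_\lambda|\lesssim n^{-2/5}$.
- (c) $\mu(L)/N_L\le n^{-9/10}$ for every occupied leaf.
- (d) $W_\lambda(S):=\sum_{L:N_L>0}\mu(L\cap S)(\hat c_L-\bar m_L)$ satisfies $|W_\lambda(S)|\le\mu(S)^{1/2}n^{-2/5}$.
- (e) $|u_\lambda|\le a_\lambda/2+n^{-9/10}$. This part holds for all $\lambda\ge0$.

*Proof.* For (a)–(d), fix a partition and put $\nu_L=n\mu(L)$. We may prove a w.o.p. statement with a Poisson$(n)$ sample size, because that size equals $n$ with probability $\gtrsim n^{-1/2}$. Different leaves are then independent.

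(a) Put $\xi_L=(\nu_L+N_L)(\hat c_L-\bar m_L)^2$, so that $n(Z_\lambda+\hat Z_\lambda)=\sum_L\xi_L$. In the Poisson model, for each integer $s\ge1$,

$$
\mathbf E[(\hat c_L-\bar m_L)^{2s}\mid N_L]\lesssim_s(1+N_L)^{-s},\qquad \mathbf E(1+N_L)^{-s}\lesssim_s\min(1,\nu_L^{-s}).
$$

Hence $\mathbf E\xi_L^s\lesssim_s\min(1,\nu_L)$, and $\sum_L\mathbf E\xi_L^s\lesssim_snj_\lambda\le n$. In particular, $\max_L\xi_L\le n^{1/10}$ w.o.p. Independence gives

$$
\mathbf E\exp\Big(\sum_L\min(n^{-1/10}\xi_L,1)\Big)\le\exp\Big(2n^{-1/10}\sum_L\mathbf E\xi_L\Big).
$$

By Markov's inequality, $\sum_L\xi_L\le2\sum_L\mathbf E\xi_L+n^{1/5}$ w.o.p.

(b) The variable $\Xi_\lambda$ is an average of i.i.d. centred sub-Gaussian variables. Given the covariates, $nv_\lambda/\sigma^2$ is chi-squared with $J\le n$ degrees of freedom, where $J$ counts occupied leaves. In the Poisson model, $J$ is a sum of independent Bernoulli variables with total mean $nj_\lambda\le n$. Bernstein's inequality applies to each of these three quantities.

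(c) The claim is immediate if $\nu_L\le n^{1/10}$. There are at most $n$ other leaves, and each has $N_L\ge\nu_L/2$ w.o.p.

(d) Given the counts $N_L$, the sum is centred and sub-Gaussian. Under (c), its variance parameter is $\lesssim\sum_{L:N_L>0}\mu(L\cap S)^2/N_L\le\mu(S)n^{-9/10}$.

(e) Given the tree and covariates, $u_\lambda\sim N(0,4\sigma^2a_\lambda/n)$, and $\hat\Pi_\lambda$ takes at most $n$ values. So $|u_\lambda|\le(a_\lambda n^{-9/10})^{1/2}$ for all $\lambda$ w.o.p. ∎

The next lemma controls the randomness of the tree. For related mixing and variance results, including a logarithm in the plane, see Lachièze-Rey (2009), Schreiber and Thäle (2011) and Betken et al. (2022). We prove the form needed here.

**Lemma A2 (Fluctuations of one tree).** Let $2\le\lambda\le n$ and $|G(x,L)|\le(1+\lambda\operatorname{diam}L)^2$. For every $g\in L^2(\mu)$,

$$
\operatorname{Var}\int g(x)G(x,L_\lambda(x))\,d\mu(x)\lesssim\lambda^{-2}\ell_n\|g\|^2.
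$$

In particular, for $m\in\mathcal H^p$,

$$
\operatorname{Var}j_\lambda\lesssim\lambda^{-2}\ell_n,\qquad \operatorname{Var}A_\lambda\lesssim\lambda^{-4q-2}\ell_n,\qquad \operatorname{Var}\langle g,e_\lambda\rangle\lesssim\lambda^{-2q-2}\ell_n\|g\|^2. \tag{A.3}
$$

*Proof.* Write $G_x=G(x,L_\lambda(x))$, $\rho=\|x-y\|_1$ and $r=\lambda\rho$. We claim that

$$
|\operatorname{Cov}(G_x,G_y)|\lesssim\frac1{(1+r)^2}+\frac1{1+r}\sum_{i=1}^de^{-c\lambda|x_i-y_i|}. \tag{A.4}
$$

Each moment of $G_x$ is bounded by (1), so we may assume $r>1$.

Let $\theta$ be the measure on axis-parallel hyperplanes that is Lebesgue measure on $[0,1]$ in each direction. Cuts arrive in a cell at rate $\theta$, and those missing the cell are ignored. The time at which $x$ and $y$ are separated is therefore exponential with rate $\rho$.

Condition on this time being $t\le\lambda/2$, and write $\mathbf E_t$ for the conditional expectation. The two leaves can be generated from three independent families of hyperplanes:

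- $\Psi_0$ consists of one uniform separating hyperplane and an independent Poisson process of nonseparating hyperplanes with intensity $t\theta$.
- $\Psi_x$ and $\Psi_y$ are Poisson processes with intensity $(\lambda-t)\theta$.

The leaf of $x$ is its cell in the arrangement $\Psi_0\cup\Psi_x$, and likewise for $y$.

Let $L_x^0$ be the cell of $x$ in $\Psi_x$ alone. Put $G_x^0=G(x,L_x^0)$, $\Delta_x=G_x-G_x^0$ and $D_x=1+\lambda\operatorname{diam}L_x^0$. Since $t\le\lambda/2$, the variable $D_x$ has an exponential tail, uniformly in $t$. Moreover,

$$
|\Delta_x|\le2D_x^2\,\mathbb I(\Psi_0\text{ hits }L_x^0).
$$

Set $s=(t+1/\rho)/\lambda$. The first two factorial moment measures of $\Psi_0$ are at most $s\lambda\theta$ and $(s\lambda)^2\theta\otimes\theta$. The hyperplanes hitting $L_x^0$ have $\theta$-measure at most $dD_x/\lambda$. A single hyperplane normal to axis $i$ can hit both $L_x^0$ and $L_y^0$ only if $\lambda|x_i-y_i|\le D_x+D_y$. Therefore

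$$
\mathbf E_t|\Delta_x|\lesssim s,\qquad \mathbf E_t|\Delta_x\Delta_y|\lesssim s^2+s\sum_ie^{-c\lambda|x_i-y_i|}.
$$

Adding an independent Poisson process of intensity $t\theta$ to $\Psi_x$ produces the unconditional law of $L_\lambda(x)$. The same argument thus gives $|\mathbf E_tG_x^0-\mathbf EG_x|\lesssim s$.

Now expand $\mathbf E_t[(G_x-\mathbf EG_x)(G_y-\mathbf EG_y)]$, using $G_x-\mathbf EG_x=(G_x^0-\mathbf EG_x)+\Delta_x$. Three of the four terms factor by independence and are $O(s^2)$. The fourth is $\mathbf E_t\Delta_x\Delta_y$. Integration over $t$ turns $s$ and $s^2$ into $O(r^{-1})$ and $O(r^{-2})$. Separation after time $\lambda/2$ has probability $e^{-r/2}$ and contributes $O(e^{-r/4})$. This proves (A.4).

The integral of (A.4) over $y\in[0,1]^d$ is $O(\lambda^{-2}\ell_n)$, uniformly in $x$. The inequality $2|g(x)g(y)|\le g(x)^2+g(y)^2$ completes the proof. ∎

Our lower bounds use linear tests, which pass from one tree to the forest. Let $U_0$ be the union of the occupied leaves at time $n^2$. By (1), $\mathbf E\mu(U_0)\lesssim n^{1-2d}\le n^{-3}$, and $\hat h_\lambda$ vanishes outside $U_0$ for $\lambda\ge n^2$. So, for any random function $|\psi|\le1$ that does not depend on the random index,

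$$
\mathbf E\int\psi(m-\hat h_n)\,d\mu=\mathbf E\int\psi(m-\hat h_{\hat\lambda\wedge n^2})\,d\mu+O(n^{-2}). \tag{A.5}
$$

The left side is at most $\operatorname{err}(m):=(\mathbf E\|\hat h_n-m\|^2)^{1/2}$. The next two lemmas allow arbitrary random stopping times.

**Lemma A3 (Deep trees fit noise).** Let $0\le m\le m_0$, with $m=m_0$ on $D=\{x:x_1\ge1/2\}$, where $m_0\in(0,C]$ is fixed. If $1\le\Lambda\le n^{1/d}$ and $\mathbf P(\hat\lambda\ge\Lambda)\ge1/2$, then

$$
\operatorname{err}(m)\ge c\sqrt{\Lambda^d/n}-O(n^{-2/5}),
$$

where $c>0$ may depend on $m_0$.

*Proof.* Fix a small $\tau\in(0,1)$. The claim is trivial if $\tau\Lambda<2$. Otherwise, let $M$ be the largest even integer not exceeding $\tau\Lambda$. Divide $D$ into cubes $Q$ of side $1/M$, and put $\eta=(M^d/n)^{1/2}\le1$.

Let $N_Q$ count the observations in $Q$. Define $\zeta_Q=\sum_{X_i\in Q}\varepsilon_i/(\sigma\sqrt{N_Q})$, with $\zeta_Q=0$ if $N_Q=0$. Take $\psi=\Phi(-\zeta_Q)$ on $Q$ and $\psi=0$ outside $D$, where $\Phi$ is the standard normal distribution function.

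At time $\lambda$, let $I_Q$ be the total $\mu$-measure of the leaves contained in $Q$, and let $o_Q$ be that of the empty ones among them. Put $t_Q=\sum_{L:N_L>0}\mu(Q\cap L)\bar\varepsilon_L$, where $\bar\varepsilon_L$ is the mean noise in $L$. On $D$, the difference $m-\hat h_\lambda$ is at least $-\bar\varepsilon_L$ in an occupied leaf, and equals $m_0$ in an empty one. Hence

$$
\int\psi(m-\hat h_\lambda)\,d\mu\ge V_\lambda:=\sum_Q\Phi(-\zeta_Q)(m_0\eta\,o_Q-t_Q).
$$

*Mean of $V_\lambda$.* Condition on the tree and covariates. We have $\mathbf E\Phi(-\zeta_Q)=1/2$. If $N_Q>0$, Gaussian integration by parts gives

$$
-\mathbf E[\Phi(-\zeta_Q)t_Q]=\frac{\sigma}{2\sqrt{\pi N_Q}}\sum_{L:N_L>0}\mu(Q\cap L)\frac{N_{Q\cap L}}{N_L}\ge\frac{\sigma(I_Q-o_Q)}{2\sqrt{\pi N_Q}}.
$$

If $N_Q=0$, the left side is zero and $I_Q=o_Q$. The conditional mean of $V_\lambda$ is thus at least $c\eta\Gamma_\lambda$, where

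$$
\Gamma_\lambda=\sum_QI_Q\,\mathbb I\{N_Q\le8n\mu(Q)\}.
$$

*Fluctuation of $V_\lambda$.* The gradients of the $\zeta_Q$ with respect to the noise have disjoint supports and norms at most $1/\sigma$. Therefore

$$
|\nabla V_\lambda|^2\lesssim\eta^2\sum_Qo_Q^2+\sum_Qt_Q^2+\sum_{L:N_L>0}\mu(L)^2/N_L.
$$

The first term is $O(1/n)$. Under Lemma A1(c), the last is at most $n^{-9/10}$, and $t_Q$ is a centred Gaussian variable with variance at most $\sigma^2\mu(Q)n^{-9/10}$. So $|\nabla V_\lambda|$ has $L^s$ norm $O_s(n^{-9/20})$ for every $s\ge2$.

Smooth functions of a standard Gaussian vector satisfy $\mathbf E|V-\mathbf EV|^s\le c_s\mathbf E|\nabla V|^s$, with $c_s$ independent of the dimension (Pisier, 1986). Thus, w.o.p., $V_\lambda\ge c\eta\Gamma_\lambda-n^{-2/5}$ for all $\lambda\le n^2$.

*The selected time.* The process $\Gamma_\lambda$ is nondecreasing and at most $\mu(D)$. By (1), $L_\Lambda(x)$ crosses a given face at distance $z$ from $x$ with probability at most $e^{-\Lambda z}$. Together with Markov's inequality for $N_Q$, this gives

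$$
\mathbf E\Gamma_\Lambda\ge\tfrac78\mu(D)-O(M/\Lambda)\ge\tfrac34\mu(D)
$$

when $\tau$ is small. Hence $\mathbf E\Gamma_{\hat\lambda\wedge n^2}\ge\mu(D)/4$, and (A.5) finishes the proof. ∎

Fix a smooth $1$-periodic function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,3/4]$. For $M$ a positive multiple of $4$, put

$$
m_{M,\omega}(x)=C-\omega\,\chi(Mx_1)\,\mathbb I(x_1\le1/2).
$$

There is $c_\chi>0$ such that this function is nonnegative and belongs to $\mathcal H^p$ whenever $0<\omega\le c_\chi M^{-p}$. It also has the form required in Lemma A3, with $m_0=C$.

**Lemma A4 (Shallow trees miss signal).** If $m=m_{M,\omega}$ is as above and $\mathbf P(\hat\lambda\le M/8)\ge1/4$, then $\operatorname{err}(m)\ge c\omega-O(n^{-2/5})$.

*Proof.* Let $S=\{x:x_1\le1/4,\ \chi(Mx_1)=0\}$, so that $\mu(S)\gtrsim1$. The function $m$ is maximal on $S$, so $e_\lambda\ge0$ there for every $\lambda$.

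Let $x\in S$, and suppose that the first side $I$ of $L_\lambda(x)$ has length at least $1/M$. Then $I\cap[0,1/2]$ has length at least $\max(1/M,|I|/4)$. On at least one eighth of this intersection, $\chi(M\cdot)=1$. Hence $e_\lambda(x)\gtrsim\omega$.

By (1), the length condition holds at time $M/8$ with probability at least $7/8$. It then holds at all earlier times. Thus $\mathbf Ee_{\hat\lambda\wedge n^2}(x)\gtrsim\omega$ on $S$.

Since $m\ge0$, we have $\int_S(m-\hat h_\lambda)\,d\mu\ge\int_Se_\lambda\,d\mu-W_\lambda(S)$. Apply Lemma A1(d) and (A.5). ∎

The last lemma shows that tree-dependent stopping preserves the bias reduction of the forest. Put $w_p=\lambda_0^{-2q-1}\sqrt{\ell_n}\ge n^{-3/5}$. We have $w_p\lesssim r_p$ for every admissible $p$. For $p\ge1$ this is immediate. For $p<1$, the inequality $(2p+1)/(d+3)>2p/(2p+d)$ is equivalent to $d>4p(1-p)$, which holds.

**Lemma A5 (Selection on a grid).** Let $m\in\mathcal H^p$, $\lambda_0\le\Lambda\le n^{1/d}$ and $B\ge\lambda_0$. Suppose each $\hat\lambda_b\in\mathcal G(\Lambda)$ is the same function of the data and of tree $b$. Then

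$$
\mathbf E\|\hat h_n-m\|^2\lesssim\mathbf E\big[F(\hat\lambda)+K(\hat\lambda)/n\big]+w_p. \tag{A.6}
$$

Moreover, there is a random variable $\mathcal E\ge0$ with $\mathbf E\mathcal E\lesssim w_p$ such that, for all $\lambda\in\mathcal G(\Lambda)\cup\{\Lambda/2\}$,

$$
-c_0K(\lambda)/n-\mathcal E\le\hat R(\lambda)-\|\varepsilon\|_n^2-T(\lambda)\le\mathcal E. \tag{A.7}
$$

*Proof.* The error of each tree is $(\hat h_{\hat\lambda}-\Pi_{\hat\lambda}m)-e_{\hat\lambda}$. By Jensen's inequality and Lemma A1(a), the average of the first terms has expected squared norm $\lesssim\mathbf EK(\hat\lambda)/n+n^{-4/5}$.

Given $\mathcal D_n$, the second terms are i.i.d., and $A_{\hat\lambda}\le A_\Lambda$. Their average therefore has expected squared norm at most

$$
\mathbf E\|\mathbf E(e_{\hat\lambda}\mid\mathcal D_n)\|^2+T(\Lambda)/B,
$$

and $T(\Lambda)/B\lesssim w_p$.

Put $\bar e_\lambda=\mathbf Ee_\lambda$ for deterministic $\lambda$. Jensen's inequality gives $\mathbf E\|\mathbf E(\bar e_{\hat\lambda}\mid\mathcal D_n)\|^2\le\mathbf EF(\hat\lambda)$. The tree is independent of the data, so for $\|g\|=1$, (A.3) gives

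$$
\big|\mathbf E(\langle g,e_{\hat\lambda}-\bar e_{\hat\lambda}\rangle\mid\mathcal D_n)\big|\le\sum_{\lambda\in\mathcal G(\Lambda)}\mathbf E|\langle g,e_\lambda-\bar e_\lambda\rangle|\lesssim\Lambda^{-q-1}\sqrt{\ell_n}.
$$

Taking the supremum over $g$ yields $\|\mathbf E(e_{\hat\lambda}-\bar e_{\hat\lambda}\mid\mathcal D_n)\|^2\lesssim w_p$. This proves (A.6).

With $\lambda$ ranging over $\mathcal G(\Lambda)\cup\{\Lambda/2\}$, set

$$
\mathcal E=\sum_\lambda\big(|A_\lambda-T(\lambda)|+|\Xi_\lambda|\big)+\max_\lambda\big(\hat Z_\lambda-c_0K(\lambda)/n\big)_+.
$$

Then (A.7) follows from (A.1). By (A.3), $\mathbf E|A_\lambda-T(\lambda)|\lesssim\lambda^{-2q-1}\sqrt{\ell_n}$. Also $\mathbf E\Xi_\lambda^2\lesssim T(\lambda)/n$ and $n^{-1/2}\le\lambda_0^{-q-1}$. Summing the geometric series, and using Lemma A1(a) for the maximum, gives $\mathbf E\mathcal E\lesssim w_p$. ∎

***Proof of Theorem 1.*** Fix $t>0$ and let $\lambda=tn^{1/d}$. For interior $x$, (1) shows that $n\mu(L_\lambda(x))$ converges in law to $f(x)\operatorname{vol}(\Theta)/t^d$. The law of $\operatorname{vol}(\Theta)$ is the size-biased law of $E_1\cdots E_d$. Bounded convergence, (A.3) and Lemma A1(b) therefore give

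$$
\mathbf Ej_{tn^{1/d}}\to k(t),\qquad v_{tn^{1/d}}\to\sigma^2k(t)\quad\text{in probability}. \tag{A.8}
$$

*Part 1.* For constant $m$, the rule maximizes $v_\lambda-\alpha\lambda$. Let $t_*$ attain $\gamma$, and compare with $\lambda=t_*n^{1/d}$. By (A.8), $v_{\hat\lambda}\ge\delta\sigma^2k(t_*)/2$ with probability tending to one. By (A.2), monotonicity and Markov's inequality, $\mathbf P(\hat\lambda\ge t_0n^{1/d})\ge1/2$ for a small constant $t_0$. Apply Lemma A3.

*Part 2.* By Part 1, we may assume $\alpha\ge\alpha_c/2$. Let $M=8\lceil\alpha^{-1/(2p+1)}\rceil$, $\omega=\min(c_\chi,1/8)M^{-p}$ and $m=m_{M,\omega}$. Then $a_0\le\omega^2\le\alpha M/64$. Comparing with $\lambda=0$ in (A.1) and using Lemma A1(e), we get w.o.p.

$$
\alpha\hat\lambda-v_{\hat\lambda}\le\tfrac32\omega^2+2n^{-9/10}\le\alpha M/16.
$$

So $\hat\lambda>M/8$ forces $v_{\hat\lambda}\ge\alpha\hat\lambda/2$. On the other hand, (A.2) gives

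$$
\mathbf P\big(v_\lambda\ge\alpha\lambda/2\text{ for some }\lambda\in[1,t_0n^{1/d}]\big)\le\sum_{1\le2^i\le t_0n^{1/d}}\frac{\mathbf Ev_{2^{i+1}}}{\alpha2^{i-1}}\lesssim t_0^{d-1}.
$$

For a small constant $t_0$, it follows that either $\mathbf P(\hat\lambda\le M/8)\ge1/4$ or $\mathbf P(\hat\lambda\ge t_0n^{1/d})\ge1/2$. Lemma A4 or Lemma A3 then gives $\operatorname{err}(m)\gtrsim\omega$, since $\omega\asymp\alpha^{p/(2p+1)}\gtrsim n^{-1/4}$.

*Part 3.* Only the upper bound remains. Choose $\eta\in(0,1)$ so that $\sigma_1^2:=\sigma^2+\eta(c_0+1)\le(1+\delta/2)\sigma^2$. W.o.p., $\hat\lambda\le\hat R(0)/\alpha\le n^2$.

By Lemma A1, up to an error $O(n^{-2/5})$, the quantity in (A.1) is at most $A_\lambda$. Up to the same error, it is at least both $A_\lambda-c_0j_\lambda$ and $-\sigma^2j_\lambda$. Average these two lower bounds with weights $\eta$ and $1-\eta$. The optimality of $\hat\lambda$ then gives, w.o.p. for all $\lambda\le n^2$,

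$$
\eta(A_{\hat\lambda}+j_{\hat\lambda})\le A_\lambda+\alpha\lambda+\Delta+O(n^{-2/5}),\qquad \Delta:=\sup_{s\ge0}(\sigma_1^2j_s-\alpha s)_+. \tag{A.9}
$$

We claim that $\mathbf E\Delta\lesssim n^{-2/(3d)}$. Put $\lambda_1=n^{2/(3d)}$. Times $s\le\lambda_1$ contribute at most $\sigma_1^2\mathbf Ej_{\lambda_1}\lesssim n^{-1/3}$. Times $s>\sigma_1^2/\alpha$ contribute nothing.

For the remaining times, choose $\rho>1$ with $\rho^3(1+\delta/2)\le1+\delta$. Consider the points $\lambda=tn^{1/d}$ in $[\lambda_1,\rho\sigma_1^2/\alpha]$ with $t\in\rho^{\mathbb Z}$. At all these points, $\mathbf Ej_\lambda\le\rho\gamma t$ for large $n$. For small $t$ this follows from $\mathbf Ej_\lambda\le(2t)^d$. The other values of $t$ lie in a fixed finite set, where (A.8) applies.

Hence $\sigma_1^2\mathbf Ej_\lambda\le\alpha\lambda/\rho^2$. For $s\in[\lambda/\rho,\lambda]$ we obtain

$$
\sigma_1^2j_s-\alpha s\le\sigma_1^2(j_\lambda-\mathbf Ej_\lambda)-(\rho^{-1}-\rho^{-2})\alpha\lambda.
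$$

Use $(y-z)_+\le y^2/z$ for $z>0$, together with (A.3). These intervals contribute in total

$$
\lesssim\sum_\lambda\frac{\ell_n}{\alpha\lambda^3}\lesssim n^{-1/d}\ell_n,
$$

which proves the claim.

For $p\le1$ we have $n^{-2/5}\le n^{-2/(3d)}\lesssim\alpha^{2p/(2p+1)}$. Take $\lambda=\alpha^{-1/(2p+1)}$ in (A.9). With (A.2) and Lemma A1(a), this gives $\mathbf E\|\hat h_{\hat\lambda}-m\|^2\lesssim\alpha^{2p/(2p+1)}$. Jensen's inequality passes the bound to the forest. ∎

***Proof of Theorem 2.*** Fix $m_*(x)=g(x_1)$, where $g$ is smooth and nondecreasing, $g(0)=0$, and $|g|,|g'|,|g''|\le C$. We take $g$ linear with positive slope on $[0,1/4]$ and constant on $[1/2,1]$. Then $m_*\in\mathcal H^p$ for all $p\le2$.

*Part 1.* Let $\lambda^*$ be the selected time when $m=m_*$. Take a median of $\lambda^*$, and let $\Lambda$ be the nearest point to it in $[1,n^{1/d}]$.

If $\Lambda>1$, Lemma A3 applies. Since $\mathcal R_p\gtrsim r_p\ge n^{-2/3}$, we get $\mathcal R_p\gtrsim r_p+\Lambda^d/n$ in all cases. This already proves (4) if $\Lambda^{d+2}\ge\tau n$, where $\tau$ is a small constant fixed below. So assume $\Lambda^{d+2}<\tau n$. Then $\mathbf P(\lambda^*\le\Lambda)\ge1/2$.

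We first bound the gain available under $m_*$, and mark quantities computed for $m_*$ with a star. Let $x_1\le1/8$, and let $I$ be the first side of $L_\Lambda(x)$. At least one eighth of $I$ lies in $[0,1/4]$, so the $\mu$-variance of $m_*$ on this leaf is $\gtrsim|I|^2$.

By (1), $\mathbf P(|I|<1/(64\Lambda))\le1/64$. By Markov's inequality, with probability at least $31/32$, the side is at least this long on half of the slab $\{x_1\le1/8\}$, measured by $\mu$. On that event, $A_\Lambda^*\ge2c_1\Lambda^{-2}$ for a constant $c_1>0$.

Next, $a_\Lambda^*=\|e_\Lambda^*\|_n^2-\|\hat\Pi_\Lambda e_\Lambda^*\|_n^2$. Since $e_\Lambda^*$ is bounded and centred on each leaf,

$$
\mathbf E|a_\Lambda^*-A_\Lambda^*|\lesssim n^{-1/2}\Lambda^{-2}+\Lambda^d/n\le(n^{-1/2}+\tau)\Lambda^{-2}.
$$

Choose $\tau$ small. Then choose a multiple $M$ of $4$ such that $M\asymp\Lambda$ and $M/\Lambda$ is sufficiently large. By Markov's inequality and (A.2), with probability at least $7/8$,

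$$
a_\Lambda^*\ge c_1\Lambda^{-2},\qquad a_{M/8}^*\le c_1\Lambda^{-2}/10. \tag{A.10}
$$

Now take $\omega=c_2\Lambda^{-\max(p,1)}$, with $c_2>0$ so small that $\omega\le c_\chi M^{-p}$ and $\omega^2\le c_1\Lambda^{-2}/10$. Run the rule on $m'=m_{M,\omega}$ with the same trees, covariates and noise. Call the selected time $\lambda'$.

The function $\mathrm{pen}(\lambda)-v_\lambda$ is identical in the two runs. It therefore cancels when we add their optimality inequalities. By (A.1),

$$
(a^*+u^*)_{\lambda^*}+(a'+u')_{\lambda'}\le(a^*+u^*)_{\lambda'}+(a'+u')_{\lambda^*}.
$$

Since $0\le a'_\lambda\le\omega^2$, Lemma A1(e) gives w.o.p.

$$
a_{\lambda^*}^*\le3a_{\lambda'}^*+3\omega^2+8n^{-9/10}. \tag{A.11}
$$

With probability at least $1/4$, we have $\lambda^*\le\Lambda$ and both (A.10) and (A.11). On this event, $\lambda'\ge M/8$ would imply

$$
c_1\Lambda^{-2}\le\tfrac35c_1\Lambda^{-2}+8n^{-9/10},
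$$

which is impossible because $\Lambda^{-2}\ge n^{-1/2}$. Hence $\mathbf P(\lambda'\le M/8)\ge1/4$. Lemma A4 and $\mathcal R_p\gtrsim n^{-2/3}$ give $\mathcal R_p\gtrsim\omega^2$, and (4) follows.

*Part 2.* Take $\kappa_0\ge4c_0+1$, large enough also that $T(\lambda)\le\kappa_0\lambda^{-2}$ whenever $p\ge1$.

Suppose $p\le1$. By (A.7), for every $\lambda\in\mathcal G(\Lambda)$,

$$
T(\hat\lambda)+K(\hat\lambda)/n\le T(\lambda)+\kappa K(\lambda)/n+\kappa\Lambda^{-2}+2\mathcal E.
$$

Choose $\lambda\asymp n^{1/(2p+d)}$. Then $F\le T$ and (A.6) give $\mathcal R_p\lesssim r_p+\Lambda^{-2}$.

Suppose $p>1$ is admissible, and compare $\hat\lambda$ with $\Lambda$. If $\hat\lambda>\Lambda$, the extra penalty $\kappa\Lambda^{-2}$ is at least $T(\Lambda)$. So (A.7) gives $K(\hat\lambda)/n\le\kappa K(\Lambda)/n+2\mathcal E$, and this also holds if $\hat\lambda=\Lambda$. Proposition 4, proved independently below, gives $F(\hat\lambda)\lesssim\Lambda^{-2p}$. Now apply (A.6).

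In both cases the upper bound has the order of the right side of (4). For the reverse inequality with this same $\Lambda$, Lemma A3 supplies the term $\Lambda^d/n$, because $\hat\lambda\ge\Lambda$. It remains to obtain $\Lambda^{-2\max(p,1)}$, and we may assume $\Lambda^{d+2}\le\tau n$ for a small constant $\tau$.

Take $m=m_{M,\omega}$ with $M=8\lceil\Lambda\rceil$ and $\omega=c\Lambda^{-\max(p,1)}$, where $c$ is small. Then $m\in\mathcal H^p\cap\mathcal H^1$ and $T(\Lambda)\le\omega^2\le\kappa\Lambda^{-2}/2$. Use (A.7) with $p=1$. The event $\hat\lambda>\Lambda$ forces

$$
\kappa\Lambda^{-2}/2\le\kappa K(\Lambda)/n+2\mathcal E.
$$

The right side has expectation $O(\tau\Lambda^{-2}+w_1)$, and $w_1=o(r_1)=o(\Lambda^{-2})$. So $\mathbf P(\hat\lambda=\Lambda)\ge1/4$ for small $\tau$, and Lemma A4 supplies the remaining term. ∎

***Proof of Corollary 3.*** At $p=p_0$, the last two terms of (4) force $\Lambda=n^{1/(2p_0+d)+o(1)}$. For $p>p_0$, the term $\Lambda^d/n$ then exceeds $r_p$ by a power of $n$. For $1\le p<p_0$, so does $\Lambda^{-2p}$. For $p<1$, so does $\Lambda^{-2}$, provided $p(d+2p_0-2)>d$. ∎

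***Proof of Proposition 4.*** Let $U$ be uniform in $\Theta$, and let $S=\max_{j,\pm}E_j^\pm$. The pairs $(U,S)$ and $(-U,S)$ have the same law, and $S$ has all moments. Put $z=U/\lambda$.

Let $\Omega$ be the set of points of the cube at distance at least $2S/\lambda$ from its boundary. Its complement has volume $O(S/\lambda)$. On $\Omega$, define $\Delta_\pm(x)=m(x\pm z)-m(x)$.

Writing a variance as half a mean squared difference gives

$$
T(\lambda)=\frac12\int\mathbf E\Big[\frac1{\mu(L_\lambda(x))}\int_{L_\lambda(x)}(m(y)-m(x))^2\,d\mu(y)\Big]d\mu(x).
$$

Represent the leaf as in (1). Within it, differences of $m$ are $O((S/\lambda)^q)$, and the normalized density of $\mu$ is $1+O(S/\lambda)$ times the uniform density. Thus, up to errors $O(\lambda^{-2q-1})$,

$$
T(\lambda)=\frac12\mathbf E\int_\Omega\Delta_+^2\,d\mu=\frac14\mathbf E\int_\Omega(\Delta_+^2+\Delta_-^2)\,d\mu,
$$

$$
T(\lambda/2)=\frac12\mathbf E\int_\Omega(m(x+2z)-m(x))^2\,d\mu=\frac12\mathbf E\int_\Omega(\Delta_+-\Delta_-)^2\,d\mu.
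$$

The last step translates $x$ by $z$. This changes the density by $O(S/\lambda)$ and the domain by a set of volume $O(S/\lambda)$. The parallelogram identity now gives

$$
4T(\lambda)-T(\lambda/2)=\frac12\mathbf E\int_\Omega(\Delta_++\Delta_-)^2\,d\mu+O(\lambda^{-2q-1}). \tag{A.12}
$$

Since $|\Delta_++\Delta_-|\lesssim|z|^p$ for $p\le2$, the upper bound follows.

The same representation and symmetry give

$$
\mathbf E\Pi_\lambda m(x)-m(x)=\tfrac12\mathbf E\big[\mathbb I(x\in\Omega)(\Delta_++\Delta_-)\big]+O\Big(\lambda^{-q-1}+\mathbf E\big[(S/\lambda)^q\,\mathbb I(x\notin\Omega)\big]\Big).
$$

By Jensen's inequality, the remainder has squared norm $O(\lambda^{-2q-1})$. Using $(a+b)^2\le2a^2+2b^2$ and Jensen's inequality again,

$$
F(\lambda)\le\frac12\mathbf E\int_\Omega(\Delta_++\Delta_-)^2\,d\mu+O(\lambda^{-2q-1}).
$$

Comparison with (A.12) completes the proof. ∎

***Proof of Theorem 5.*** *Part 1.* Put $H(\lambda)=4T(\lambda)-T(\lambda/2)$. By (A.7) with $\Lambda=\lambda_0$, the criterion in (6), minus $3\|\varepsilon\|_n^2$, lies between

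$$
H(\lambda)+(\kappa-4c_0)K(\lambda)/n-5\mathcal E\quad\text{and}\quad H(\lambda)+(\kappa+c_0)K(\lambda)/n+5\mathcal E.
$$

Since $\kappa\ge4c_0+1$, every $\lambda\in\mathcal G(\lambda_0)$ satisfies

$$
H(\hat\lambda)+K(\hat\lambda)/n\le H(\lambda)+(\kappa+c_0)K(\lambda)/n+10\mathcal E.
$$

Apply Proposition 4 to both sides, and then use (A.6). This gives

$$
\mathcal R_p\lesssim\lambda^{-2p}+\lambda^d/n+w_p.
$$

Choose $\lambda\asymp n^{1/(2\min(p,3/2)+d)}$. Both claims follow, because $w_p\lesssim r_p$ for admissible $p$, and $w_p=n^{-3/(d+3)}\sqrt{\ell_n}$ for $p\ge1$.

*Part 2.* Take $m=m_*$ from the proof of Theorem 2. Note that $(\lambda_0^d/n)^{1/2}=\lambda_0^{-3/2}\ge n^{-3/10}$. If $\mathbf P(\hat\lambda\ge\lambda_0)\ge1/2$, Lemma A3 proves the claim.

Otherwise $\mathbf P(\hat\lambda\le\lambda_0)\ge1/2$. Let $S=\{x:x_1\le\tau/\lambda_0\}$, where $\tau$ is a small constant. We have

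$$
\int_S\hat h_\lambda\,d\mu=\int_S\Pi_\lambda m(x)\,\mathbb I(N_{L_\lambda(x)}>0)\,d\mu(x)+W_\lambda(S),
$$

and the integrand on the right is nonnegative.

Fix $x\in S$. By (1), the first side of $L_{\lambda_0}(x)$ has length at least $1/(8\lambda_0)$ with probability at least $7/8$. The leaf is occupied with probability tending to one, uniformly in $x$, because $n/\lambda_0^d\to\infty$. Both properties pass to earlier times. Together they make the integrand at least $c/\lambda_0$, where $c>0$ does not depend on $\tau$. So at time $\hat\lambda\wedge n^2$, the integrand is at least $c/\lambda_0$ with probability at least $1/4$.

On $S$ we have $m\le C\tau/\lambda_0$. Lemma A1(d) and (A.5) therefore give

$$
\mu(S)^{1/2}\operatorname{err}(m)\ge\mathbf E\int_S(\hat h_n-m)\,d\mu\ge\frac{(c/4-C\tau)\mu(S)}{\lambda_0}-O\big(\mu(S)^{1/2}n^{-2/5}\big).
$$

Fix $\tau<c/(8C)$. Since $\mu(S)\asymp1/\lambda_0$, we conclude that $\operatorname{err}(m)^2\gtrsim\lambda_0^{-3}=n^{-3/(d+3)}$. ∎
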